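# On the Limits of Gaussian Noise Injection: For Arbitrary Sources, Data Processing Is the Only Dimension-Free Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian noise injection is a common way to make image-to-image translation robust to corrupted inputs. Shi et al. (2024) analyze it through the divergence between the test and training input distributions. For Gaussian sources, they obtain a convex mismatch curve and an explicit optimal training variance. We determine how much structure remains when the source and its dimension are arbitrary.

Our main theorem concerns time-indexed families of distributions that are continuous in total variation. Such a family can be approximated by Gaussian smoothing, in Le Cam distance on every bounded interval, if and only if each time shift is implemented by a Markov kernel. For finite state spaces and Lipschitz families, polynomial dimension suffices. We deduce that the continuous limits of KL mismatch surfaces are exactly the nonnegative functions that vanish on the diagonal and obey data processing. The analogous statement holds for any finite list of Gaussian, uniform and Laplace noises. In particular, the average or worst-case loss, as a function of the training variance, can approximate any continuous nonnegative curve.

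## 1 INTRODUCTION

An image-to-image (I2I) model trained with Gaussian noise injection sees inputs $X+\sqrt t\,N$, where $N$ is standard Gaussian. At inference, the noise may have another variance $s$, or another type. Shi et al. (2024) measure this mismatch by the KL divergence between the two input distributions. For a fixed generator, it equals the divergence between the joint input/output distributions.

For a Gaussian source, they prove that the mismatch is convex in $s$ and that injection beats clean training when $s\ge t/2$. They also prove that $t=\lambda/2$ is optimal when $s$ is uniform on $[0,\lambda]$. For general sources, they give a small-noise expansion in which only the noise covariance appears. Since images are far from Gaussian, we ask three questions about arbitrary sources:

- How can the relation between real and generated distributions evolve as noise is added?
- What does the mismatch at some noise levels and types imply about the others?
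- Which shapes can the loss take as a function of the training variance?

We answer them when the dimension is unrestricted and an arbitrarily small approximation error is allowed. Firstly, Gaussian smoothing can simulate every time-homogeneous Markov evolution that is continuous in total variation, including periodic and irreversible ones. We characterize exactly the continuous families that it can simulate. Secondly, we determine the attainable KL mismatch across variances, and across Gaussian, uniform and Laplace noise. Thirdly, we show that either criterion of Shi et al. for choosing the training variance can follow any continuous nonnegative curve. A KL guarantee stronger than data processing must therefore restrict the source or depend on the dimension.

## 2 RELATED WORK

The decay of divergence when two distributions receive the same Gaussian noise is described by relative de Bruijn identities (Guo, 2009; Verdú, 2010). Klartag & Ordentlich (2024) quantify this decay through Poincaré and log-Sobolev constants. Wibisono (2025) shows that the KL curve is convex when the reference distribution is log-concave. Shi et al. (2024) consider unequal noise levels. For Gaussian mixtures, they extend their conclusions to an upper bound on the divergence, though not to the divergence itself.

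On the negative side, the closest results refute individual shape constraints. Along the heat flow, mutual information need not be convex (Wibisono & Jog, 2018), nor need the equal-noise KL divergence (Wibisono, 2025). Fisher information need not be log-convex (Zou et al., 2026). Teyssier (2025) realizes arbitrary cutoff profiles by designing the Markov chain. Here the channel is fixed, and all pairs of noise levels are prescribed at once. We know of no earlier characterization of this kind.

Our construction borrows three ideas. Representing an evolution as a shift on trajectories is classical, and underlies Rota's (1960) universal model for linear operators. Hiding a message beyond a chosen noise level is wiretap coding (Wyner, 1975), whose layered form is surveyed by Zou et al. (2015). Our Lemma 2 is a standard coding and soft-covering argument (Han & Verdú, 1993; Hayashi, 2006), included for completeness. Finally, one high-dimensional sample can reveal its own noise level, as Kadkhodaie et al. (2026) exploit for blind denoising. Our contribution is to combine these ideas so that the sample reveals only as much about the added noise as the target family does.

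## 3 THEORETICAL ANALYSIS

Let $A$ be a finite index set, such as $\{\text{real},\text{generated}\}$. For sources $X^a\in\mathbb R^d$, $a\in A$, let $P^a_t$ be the law of $X^a+\sqrt t\,N$. We drop the index when there is one source. We write $\|\cdot\|$ for total variation distance and $D$ for KL divergence. Further notation and all proofs are in the Appendix.

### 3.1 RELATION BETWEEN GAUSSIAN SMOOTHING AND MARKOV EVOLUTION

A *continuous family* $Q=(Q^a_t)_{a\in A,\,t\ge0}$ consists of probability laws on a Polish space $S$ that are continuous in $t$ in total variation. It is *degrading* if, for every $u>0$, some Markov kernel $K_u$ satisfies

$$Q^a_tK_u=Q^a_{t+u}\qquad\text{for all }a\in A,\ t\ge0. \tag{1}$$

The marginals of a time-homogeneous Markov process satisfy (1).

The Le Cam distance $\Delta_\lambda(P,Q)$ (Le Cam, 1964) is the infimum of those $\varepsilon$ for which there are kernels $\Gamma,\Lambda$, independent of $a$ and $t$, with

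$$\|P^a_t\Gamma-Q^a_t\|\le\varepsilon,\qquad \|Q^a_t\Lambda-P^a_t\|\le\varepsilon\qquad(a\in A,\ 0\le t\le\lambda).$$

**Theorem 1.** *Let $Q$ be a continuous family.*

1. *$Q$ is degrading if and only if, for all $\lambda,\varepsilon>0$, there are a dimension $d$ and sources $X^a\in\mathbb R^d$ with $\Delta_\lambda(P,Q)\le\varepsilon$. These sources can be chosen to have smooth positive densities and to satisfy*
$$D(P^a_s\|P^b_t)\le D(Q^a_s\|Q^b_t)+\varepsilon\qquad(a,b\in A,\ s,t\in[0,\lambda]). \tag{2}$$

2. *Suppose $Q$ is degrading, $|S|\le2^B$ for an integer $B\ge1$, and $\|Q^a_s-Q^a_t\|\le J|s-t|/\lambda$ for all $a,s,t$, where $J\ge1$. For $\varepsilon\le1/2$, one can take*
$$d\le C\,BJ^3\varepsilon^{-6}\log^{5/2}(BJ/\varepsilon).$$
*For every integer $J\ge3$, there is such a family with $|S|=J$ for which $\Delta_\lambda(P,Q)\le c$ forces $d\ge cJ^2$. Here $c,C>0$ are absolute constants.*

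**Part 1** says that a noisy sample and a sample from the target can be converted into each other without knowing $a$ or $t$. In particular, all pairwise total variation distances agree within $2\varepsilon$. A non-strict continuous inequality among finitely many such distances, if valid for Gaussian smoothing in all dimensions, is therefore valid for every degrading family.

In the construction, the source stores a trajectory of a Markov chain. Each state is coded so that it disappears at a prescribed noise level. Noise thus deletes the trajectory from the front, and the Markov property makes the remainder equivalent to its first state. On its own, this would also reveal $t$ through the position of the front. We prevent that by giving the source a random initial noise level $\tau$, so that the front reveals only $\tau+t$.

### 3.2 ATTAINABLE DIVERGENCES FOR MISMATCHED NOISY INPUTS

Adding the same Gaussian noise to two distributions cannot increase their divergence. The next theorem shows that there is no further restriction.

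**Theorem 2.** *Let $\theta_{ab}:[0,\lambda]^2\to\mathbb R$ be continuous for $a,b\in A$. The following are equivalent.*

1. *For every $\varepsilon>0$, there are sources in some dimension with*
$$|D(P^a_s\|P^b_t)-\theta_{ab}(s,t)|\le\varepsilon\qquad(a,b\in A,\ s,t\in[0,\lambda]).$$

2. *For all $a,b$ and $u\ge0$, whenever the arguments lie in $[0,\lambda]$,*
$$\theta_{ab}\ge0,\qquad\theta_{aa}(t,t)=0,\qquad\theta_{ab}(s+u,t+u)\le\theta_{ab}(s,t). \tag{3}$$

*The sources can be chosen to have smooth positive densities.*

For instance, the divergence between noisy real and generated data can approximate any continuous, nonnegative, nonincreasing function of the variance.

We next allow the noise type to change. Let $\nu_1,\dots,\nu_m$ be distinct centered laws on $\mathbb R$, each Gaussian, uniform on an interval, or Laplace. The absence of noise counts as Gaussian noise of variance zero. Let $v_i$ be the variance of $\nu_i$, and let $E_i\sim\nu_i^{\otimes d}$ be independent of $X$.

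**Theorem 3.** *A real $m\times m$ matrix $\Theta$ is a limit of matrices $\big(D(P_{X+E_i}\|P_{X+E_j})\big)_{i,j}$, over sources of arbitrary dimension, if and only if:*

1. *its entries are nonnegative and its diagonal is zero;*
2. *$\Theta_{i'j'}\le\Theta_{ij}$ whenever $\nu_i,\nu_j,\nu_{i'},\nu_{j'}$ are all Gaussian and $v_{i'}-v_i=v_{j'}-v_j\ge0$.*

*The sources can be chosen to have smooth positive densities.*

Every off-diagonal entry involving a non-Gaussian noise is therefore a free nonnegative parameter, even when the covariances match. Eq. (9) of Shi et al. concerns a fixed source as the test variance tends to zero. Theorem 3 shows that, at any fixed positive variance, its remainder has no bound that is uniform over sources and dimensions.

### 3.3 CHOICE OF THE TRAINING VARIANCE

Shi et al. choose the training variance by minimizing one of

$$\mathcal L_{\rm av}(t)=\frac1\lambda\int_0^\lambda D(P_s\|P_t)\,ds,\qquad \mathcal L_{\max}(t)=\sup_{0\le s\le\lambda}D(P_s\|P_t).$$

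**Corollary 1.** *Let $h:[0,\lambda]\to[0,\infty)$ be continuous and let $\varepsilon>0$. For each of the following functions, there is a source in some dimension for which that function is within $\varepsilon$ of $h$ on $[0,\lambda]$:*

1. *$s\mapsto D(P_s\|P_{t_0})$, for a given $t_0\in[0,\lambda]$ with $h(t_0)=0$;*
2. *$\mathcal L_{\rm av}$;*
3. *$\mathcal L_{\max}$.*

Thus the mismatch curve can have arbitrarily many peaks. The average loss can be almost zero at any prescribed training variance and arbitrarily large outside a small neighborhood of it. It can also be large near $\lambda/2$ and almost zero elsewhere.

## 4 EXAMPLES

**Periodic robustness.** Let $Q_t$ be uniform on a half circle that rotates with period $T$. Theorem 1 gives a source with

$$\Big|\,\|P_s-P_t\|-2\operatorname{dist}\big((s-t)/T,\mathbb Z\big)\Big|\le\varepsilon\qquad(s,t\in[0,\lambda]).$$

Within this range, extra noise of variance $T/2$ is detected almost perfectly, while extra noise of variance $T$ is almost undetectable.

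**A standard test suite.** Shi et al. train at variance $0.04$ and test, among other corruptions, on Gaussian, uniform and Laplace noise at six variances. By Theorem 3, one source can have mismatch below $\varepsilon$ on clean inputs and on all six Gaussian tests, while its twelve uniform and Laplace mismatches approximate any twelve nonnegative numbers.

## 5 CONCLUSION

We characterized, up to approximation, what Gaussian noise injection can do to arbitrary sources in unrestricted dimension. For KL mismatch, the monotonicity expressed by Theorem 1 of Shi et al. is the only nontrivial constraint. Convexity, transfer between noise types and the midpoint rule all need further assumptions.

## A NOTATIONS AND DEFINITIONS

Logarithms are natural, and $\|P-Q\|=\sup_U|P(U)-Q(U)|$. We use the chain rule, joint convexity, data processing and joint lower semicontinuity of $D$, as well as the log-sum and Pinsker inequalities (Polyanskiy & Wu, 2025). We also use Hoeffding's inequality: the mean of $n$ independent variables, each confined to an interval of length $r$, exceeds its expectation by $g$ with probability at most $e^{-2ng^2/r^2}$.

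The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its uniform probability measure, and we identify laws on it with their densities. Let $\mathcal F_d$ be the set of strictly positive densities that are trigonometric polynomials with frequencies in $\{-1,0,1\}^d$.

For $0<\rho\le1$, the operator $T_\rho$ multiplies the Fourier coefficient at $\xi$ by $\rho^{|\xi|_1}$. On $\mathcal F_d$ it is convolution with a wrapped Gaussian. It therefore preserves upper and lower bounds and contracts $L^1$ distances.

If $\nu$ is a symmetric law on $\mathbb R$ whose characteristic function satisfies $\hat\nu(\omega)>0$, and $E\sim\nu^{\otimes d}$, then

$$\mathbb E\,F(x-\omega E)=T_{\hat\nu(\omega)}F(x)\qquad(F\in\mathcal F_d). \tag{4}$$

## B THEORETICAL PROOFS

### B.1 TWO AUXILIARY LEMMAS

The first lemma transfers a construction from the torus to $\mathbb R^d$.

**Lemma 1.** *Let $F^a\in\mathcal F_d$ for $a\in A$, and let $\omega,\varepsilon>0$. Let $\mathcal V$ be a set of symmetric laws with $\hat\nu(\omega)>0$ and $\sup_{\nu\in\mathcal V}\int e^{c|y|}d\nu<\infty$ for some $c>0$. Put $F^a_\nu=T_{\hat\nu(\omega)}F^a$.*

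*There are sources with smooth positive densities whose convolutions $P^a_\nu$ with $\nu^{\otimes d}$ have two properties. The families $(P^a_\nu)$ and $(F^a_\nu)$, indexed by $A\times\mathcal V$, are within Le Cam distance $\varepsilon$. All their corresponding pairwise KL divergences differ by at most $\varepsilon$.*

*Proof.* Let $G$ be the density proportional to $\prod_i\operatorname{sech}(x_i/R)$. Then

$$|\log G(x-y)-\log G(x)|\le|y|_1/R.$$

Below, $o(1)$ refers to $R\to\infty$ and is uniform in $x,a,\nu$.

Let $\bar G$ be the density of $\omega x \bmod 2\pi$ under $G$. The displayed bound shows that any two values of $\bar G$ have ratio at most $e^{2\pi d/(\omega R)}$. Hence $\bar G=1+o(1)$.

Give $X^a$ the density proportional to $G(x)F^a(\omega x)$. Its normalizer is $\int\bar GF^a=1+o(1)$. We have $\mathbb E(e^{|E|_1/R}-1)=o(1)$, and $F^a$ is bounded above and away from zero. By (4), the density of $P^a_\nu$ is therefore

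$$(1+o(1))\,\tilde p^a_\nu(x),\qquad \tilde p^a_\nu(x)=\frac{G(x)}{\bar G(\omega x)}F^a_\nu(\omega x).$$

The map $x\mapsto\omega x\bmod2\pi$ sends $\tilde p^a_\nu$ to $F^a_\nu$. The conditional law of $x$ given its image, under $G$, sends $F^a_\nu$ back to $\tilde p^a_\nu$. These two families thus have Le Cam distance zero and equal divergences. Their log-likelihood ratios are bounded independently of $R$, so the factor $1+o(1)$ changes each divergence by $o(1)$. ∎

The second lemma stores one bit, as a choice between the densities $H_\beta$ and $1$. The bit is readable at amplitudes above $\alpha_+$ and hidden at amplitudes below $\alpha_-$.

**Lemma 2.** *Let $0<\alpha_-<\alpha_+\le\frac12$ and $0<g\le(\alpha_+^2-\alpha_-^2)/24$. For $n\ge1$, put $\eta=3e^{-ng^2}$. There are words $c^1,\dots,c^M\in\{\pm1\}^n$ and a set $\mathcal A\subset\mathbb T^n$ such that*

$$H_\beta=\frac1M\sum_{l=1}^Mf_{\beta,c^l},\qquad f_{\beta,c}(x)=\prod_{i=1}^n(1+\beta c_i\cos x_i),$$

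*satisfies the following.*

1. *$\mathcal A$ has uniform measure at most $\eta$, and $H_\beta(\mathcal A)\ge1-\eta$ for $\alpha_+\le\beta\le\frac12$.*
2. *For $0<\beta\le\alpha_-$, we have $\int|H_\beta-1|\le\eta$ and $D(H_\beta\|1)+D(1\|H_\beta)\le n\eta$.*

*Proof.* Let $I(\beta)=\int(1+\beta\cos x)\log(1+\beta\cos x)$. Then $I'(0)=0$, and for $0\le\beta\le\frac12$,

$$I''(\beta)=\int\frac{\cos^2x}{1+\beta\cos x}\ge\frac13.$$

Hence $I(\alpha_+)-I(\alpha_-)\ge4g$. Set $M=\lceil e^{n(I(\alpha_-)+2g)}\rceil$.

**Part 1.** For any choice of words, let

$$\mathcal A=\bigcup_l\{f_{\alpha_+,c^l}\ge e^{n(I(\alpha_+)-g)}\}.$$

Markov's inequality bounds its measure by $2e^{-ng}\le\eta$.

Under $f_{\beta,c}$, the variable $\log f_{\alpha_+,c}$ is a sum of $n$ independent terms, each in an interval of length $\log3$. For $\beta\ge\alpha_+$, each term has mean

$$I(\alpha_+)+(\beta-\alpha_+)\int\cos x\,\log(1+\alpha_+\cos x)\ge I(\alpha_+).$$

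Hoeffding's inequality gives $H_\beta(\mathcal A^c)\le e^{-ng^2}$.

**Part 2.** Draw the words independently and uniformly, so that $\mathbb E_cf_{\alpha_-,c}(x)=1$. Split $f_{\alpha_-,c}$ into two parts according to whether it exceeds $e^{n(I(\alpha_-)+g)}$. The high part has integral at most $e^{-ng^2}$, by Hoeffding's inequality. At each $x$, the low part has second moment at most $e^{n(I(\alpha_-)+g)}$. Therefore

$$\mathbb E\int|H_{\alpha_-}-1|\le2e^{-ng^2}+\sqrt{e^{n(I(\alpha_-)+g)}/M}\le2e^{-ng^2}+e^{-ng/2}\le\eta.$$

Fix words for which the integral is at most $\eta$. The bound extends to smaller $\beta$ because $H_\beta=T_{\beta/\alpha_-}H_{\alpha_-}$. Finally, the sum of the two divergences is $\int(H_\beta-1)\log H_\beta$, and $|\log H_\beta|\le n$. ∎

### B.2 PROOF OF THEOREM 1

We first prove the simulation on the torus.

**Proposition 1.** *Let $Q$ be a continuous degrading family, let $\lambda,\gamma>0$, and let $0<\varepsilon\le\frac12$. There are $d$ and $F^a\in\mathcal F_d$ such that $F^a_t=T_{e^{-\gamma t}}F^a$ satisfies*

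$$\Delta_\lambda(F,Q)\le5\varepsilon,\qquad D(F^a_s\|F^b_t)\le D(Q^a_s\|Q^b_t)+6\varepsilon\quad(a,b\in A,\ s,t\le\lambda).$$

*Proof.* **Step 1: discretization.** Choose $0<\delta\le\lambda/4$ such that

$$\|Q^a_{t+r}-Q^a_t\|\le\varepsilon\qquad(t\le\lambda,\ 0\le r\le4\delta). \tag{5}$$

Choose also a measurable map $q:S\to\{0,1\}^B$ and a kernel $V$ back to $S$ such that

$$\|Q^a_tqV-Q^a_t\|\le\varepsilon\qquad(t\le\lambda). \tag{6}$$

To obtain them, let $\kappa$ be a mixture, with positive weights, of all $Q^a_t$ with rational $t$. By continuity it dominates the family, and the densities for $t\le\lambda$ form a compact subset of $L^1(\kappa)$. Take a finite $\varepsilon$-net of simple functions. Let $q$ label the cells of a finite partition on which all of them are constant, and let $V$ sample from $\kappa$ within a cell. Then $qV$ acts on densities as a conditional expectation that fixes the net, which gives (6).

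**Step 2: parameters.** For $\ell\ge1$, set

$$L=\lambda+\frac{\ell\lambda}\varepsilon,\qquad k=\Big\lceil\frac{2L}\delta\Big\rceil+4,\qquad\alpha(\sigma)=\tfrac12e^{-\gamma\sigma},\qquad g=\frac{\gamma\delta}{48}e^{-2\gamma k\delta}.$$

Let $\tau\sim\mathcal N(L,\lambda^2/\varepsilon^2)$, with density $w$, and put

$$p=\Pr(\tau<\lambda)=\Pr(\tau>2L-\lambda)\le e^{-\ell^2/2}.$$

Let $n$ be the least positive integer for which $d=(kB+1)n$ and $\eta=3e^{-ng^2}$ satisfy $d\eta\le\varepsilon$. Then

$$d=O\Big(kB\,g^{-2}\log\frac{kB}{g\varepsilon}\Big). \tag{7}$$

With the other parameters fixed, $d=e^{O(\ell)}$. We can therefore choose $\ell$ so that

$$d\eta\le\varepsilon\qquad\text{and}\qquad dp\le\varepsilon. \tag{8}$$

For $1\le j\le k$, we have $\alpha((j-1)\delta)^2-\alpha(j\delta)^2\ge24g$. Apply Lemma 2 to these two amplitudes, and call the resulting objects $H^j_\beta$ and $\mathcal A_j$.

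**Step 3: the source.** Divide the $d$ coordinates into one *clock block* and $k$ *groups* of $B$ blocks. Every block has $n$ coordinates.

Draw $\tau$. If $\tau<0$, output a uniform point. Otherwise, let $j_0$ be the least integer with $j_0\delta>\tau$. Run a Markov chain $(Z_j)_{j\ge j_0}$ with kernel $K_\delta$, starting from $Z_{j_0}\sim Q^a_{j_0\delta-\tau}$. By (1), conditionally on $\tau$,

$$Z_j\sim Q^a_{j\delta-\tau}\qquad(j\ge j_0). \tag{9}$$

Group $j$ stores the bits $q(Z_j)$ if $j\ge j_0$, and zeros otherwise. Given $\tau$ and the chain, draw all blocks independently as follows.

- The clock block has density $\prod_i(1+\alpha(\tau)\cos x_i)$.
- A block of group $j$ has density $H^j_{\alpha(\tau)}$ if its bit is one, and is uniform if its bit is zero.

Let $F^a$ be the resulting density. It belongs to $\mathcal F_d$ and lies between $2^{-d}$ and $2^d$.

Applying $T_{e^{-\gamma t}}$ replaces the amplitude $\alpha(\tau)$ by $\alpha(\sigma)$, where $\sigma=\tau+t$, and changes nothing else. For $\sigma\ge\lambda\ge t$, let $R^{a,t}_\sigma$ be the conditional density of the noisy sample given $\sigma$.

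Call an index $j$ *live* if $j\delta>\sigma$, and *dead* otherwise. The blocks of dead groups satisfy Part 2 of Lemma 2. Let $j_1$ be the first live index, and put $r_\sigma=j_1\delta-\sigma\in(0,\delta]$. Eq. (9) gives the key identity

$$Z_{j_1}\sim Q^a_{t+r_\sigma}. \tag{10}$$

Given $\sigma$ and $Z_{j_1}$, the joint law of the clock and the live groups does not depend on $(a,t)$. By the Markov property, they are also conditionally independent of the dead groups.

**Step 4: from $Q$ to $F$.** For $\sigma\ge\lambda$, define a kernel $\Lambda_\sigma$ as follows. It treats its input as $Z_{j_1}$, generates the clock and the live groups, and fills the dead groups uniformly. For $\sigma<\lambda$, it outputs a uniform point. Lemma 2, (10) and (5) give

$$\|R^{a,t}_\sigma-Q^a_t\Lambda_\sigma\|\le kB\eta+\varepsilon\le2\varepsilon\qquad(\sigma\ge\lambda).$$

The event $\tau+t<\lambda$ has probability at most $p\le\varepsilon$. The laws of $\tau+t$ and $\tau$ are within total variation distance $\varepsilon$. Hence $\Lambda=\int w(\sigma)\Lambda_\sigma\,d\sigma$ satisfies $\|Q^a_t\Lambda-F^a_t\|\le4\varepsilon$.

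**Step 5: from $F$ to $Q$.** Except with probability $2p$, we have $\sigma\in[\lambda,2L]$. Condition on such a value.

The clock statistic $\hat\alpha=\frac2n\sum_i\cos x_i$ has mean $\alpha(\sigma)$, and $|\alpha(\sigma\pm\delta)-\alpha(\sigma)|\ge24g$. By Hoeffding's inequality, except with probability $\eta$, the estimate $\hat\sigma=\alpha^{-1}(\hat\alpha)$ is defined and within $\delta$ of $\sigma$. In that case $j=\lceil\hat\sigma/\delta\rceil+2$ satisfies

$$1\le j\le k,\qquad\delta\le j\delta-\sigma\le4\delta.$$

In particular, $\alpha(\sigma)\ge\alpha((j-1)\delta)$.

The kernel $\Gamma$ computes $j$, reads group $j$ by testing each block for membership in $\mathcal A_j$, and applies $V$. If $j$ is undefined or out of range, it returns a fixed point of $S$.

Given $\sigma$, the clock is independent of the chain and of the groups. Thus the bits read equal $q(Z_j)$ except with probability $B\eta$, and $Z_j\sim Q^a_{t+j\delta-\sigma}$. By (5) and (6),

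$$\|F^a_t\Gamma-Q^a_t\|\le2p+(B+1)\eta+2\varepsilon\le5\varepsilon.$$

**Step 6: the KL bound.** Fix $\sigma\ge\lambda$. Given $Z_{j_1}$, the law of the dead groups is a mixture of products whose factors are $1$ or $H^j_{\alpha(\sigma)}$. Any two such products have divergence at most $kBn\eta\le\varepsilon$. By joint convexity, so do any two mixtures.

Apply the chain rule to the joint law of $Z_{j_1}$ and the sample. Using (10), and then data processing with $K_{r_\sigma}$, we obtain

$$D(R^{a,s}_\sigma\|R^{b,t}_\sigma)\le D(Q^a_{s+r_\sigma}\|Q^b_{t+r_\sigma})+\varepsilon\le D(Q^a_s\|Q^b_t)+\varepsilon. \tag{11}$$

Put $U^a_s=\int_\lambda^\infty w(\sigma-s)R^{a,s}_\sigma\,d\sigma$. The remainder $F^a_s-U^a_s$ is nonnegative and has mass at most $p$. Moreover,

$$\log\frac{F^a_s}{F^b_t}\le2d,\qquad F^b_t\ge U^b_t,\qquad U^a_s\log\frac{F^a_s}{U^a_s}\le F^a_s-U^a_s.$$

These facts and the log-sum inequality give

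$$\begin{aligned}
D(F^a_s\|F^b_t)&\le p(2d+1)+\int U^a_s\log\frac{U^a_s}{U^b_t}\\
&\le3\varepsilon+\int_\lambda^\infty w(\sigma-s)\Big[\log\frac{w(\sigma-s)}{w(\sigma-t)}+D(R^{a,s}_\sigma\|R^{b,t}_\sigma)\Big]d\sigma.
\end{aligned}$$

Since $w$ is Gaussian with standard deviation $\lambda/\varepsilon$ and $|s-t|\le\lambda$,

$$\int_{\mathbb R} w(\sigma-s)\Big|\log\frac{w(\sigma-s)}{w(\sigma-t)}\Big|\,d\sigma\le\varepsilon+\frac{\varepsilon^2}2\le2\varepsilon.$$

Together with (11), this proves the proposition. ∎

*Proof of Theorem 1.*

**Part 1, sufficiency.** Apply Proposition 1 with $\varepsilon/7$ in place of $\varepsilon$, assuming as we may that $\varepsilon\le\frac12$. Then apply Lemma 1 with the same accuracy, $\omega=\sqrt{2\gamma}$ and $\mathcal V=\{\mathcal N(0,t):0\le t\le\lambda\}$. For these laws, $\hat\nu(\omega)=e^{-\gamma t}$. This gives $\Delta_\lambda(P,Q)\le\varepsilon$ and (2).

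**Part 1, necessity.** Fix $u>0$, and take approximations with $\lambda\to\infty$ and $\varepsilon\to0$. For each one, compose $\Lambda$, addition of Gaussian noise of variance $u$, and $\Gamma$. This produces kernels $K^{(i)}$ on $S$ with

$$\|Q^a_tK^{(i)}-Q^a_{t+u}\|\to0\qquad\text{for every }a,t.$$

Let $\kappa$ be the dominating mixture from Step 1. By dominated convergence, $\kappa K^{(i)}$ converges in total variation. The joint laws $\kappa(dz)K^{(i)}(z,dz')$ are therefore tight. A subsequence converges weakly to a law $\kappa(dz)K_u(z,dz')$.

The first marginal is fixed, and bounded continuous functions are dense in $L^1(\kappa)$. Convergence thus also holds against $f(z)\phi(z')$, for $f\in L^1(\kappa)$ and bounded continuous $\phi$. Taking $f=dQ^a_t/d\kappa$ gives (1).

**Part 2, upper bound.** In Step 1, take $q$ injective and $\delta=\varepsilon\lambda/(4J)$. The rate $\gamma$ is free, so in Step 2 take $\gamma=1/L$. Then $\gamma k\delta\le4$, $g^{-1}=O(k)$ and $k=O(J\ell\varepsilon^{-2})$. Eq. (7) becomes

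$$d=O\big(BJ^3\ell^3\varepsilon^{-6}\log(BJ\ell/\varepsilon)\big).$$

Condition (8) holds for $\ell=C'\sqrt{\log(BJ/\varepsilon)}$ with a large absolute constant $C'$. The remaining steps are unchanged, and Lemma 1 preserves the dimension.

**Part 2, lower bound.** Consider the chain on $\mathbb Z/J\mathbb Z$ that jumps from $z$ to $z+1$ at rate $r=J^2/(2\pi\lambda)$. Its forward equation is solved by

$$Q_t(z)=\frac1J\Big(1+\operatorname{Re}\,e^{\zeta t+2\pi \mathrm iz/J}\Big),\qquad\zeta=r(e^{-2\pi \mathrm i/J}-1).$$

Here $2J/(\pi\lambda)\le|\zeta|\le J/\lambda$ and $-\pi/\lambda\le\operatorname{Re}\zeta\le0$. For $J\ge3$, the mean of $\cos^2$ over $J$ equally spaced angles is $\frac12$. Consequently,

$$\tfrac14|e^{\zeta s}-e^{\zeta t}|\le\|Q_s-Q_t\|\le\tfrac12|e^{\zeta s}-e^{\zeta t}|.$$

The upper bound gives the Lipschitz condition. At $t=\lambda$ and $s=\lambda(1-1/J)$, the lower bound is at least an absolute constant $c_0>0$. For any source, data processing gives

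$$D(P_s\|P_t)\le D\big(\mathcal N(0,sI_d)\,\|\,\mathcal N(0,tI_d)\big)\le\frac d{2J^2}.$$

By Pinsker's inequality, $c_0\le\sqrt d/(2J)+2\Delta_\lambda(P,Q)$. So $\Delta_\lambda(P,Q)\le c_0/4$ forces $d\ge c_0^2J^2$. ∎

### B.3 PROOF OF THEOREM 2

*Proof.* The conditions (3) hold for all sources by data processing, and they are preserved under limits.

For the converse, we prove a statement that is also needed for Theorem 3:

$(*)$ *If $\theta$ is continuous and satisfies (3), then for all $\gamma,\varepsilon>0$ there are $d$ and $F^a\in\mathcal F_d$ such that $F^a_t=T_{e^{-\gamma t}}F^a$ satisfies $|D(F^a_s\|F^b_t)-\theta_{ab}(s,t)|\le\varepsilon$ on $[0,\lambda]^2$ for all $a,b$.*

Lemma 1 with $\omega=\sqrt{2\gamma}$ then gives the theorem.

**Step 1: an elementary surface.** Fix $a,b\in A$ and continuous, compactly supported functions $f,\varphi\ge0$ on $[0,\infty)$. If $a=b$, require $f\varphi\equiv0$. For $c\in A$, put $f_c=\mathbf 1_{c=a}f$ and $\varphi_c=\mathbf 1_{c=b}\varphi$. Then $f_c\varphi_c\equiv0$ for every $c$. For large $M$, let

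$$\mu^c(x)=M^{-1}f_c(x)+M^{-2}e^{-x-M\varphi_c(x)}.$$

Let $Z^c$ have density $\mu^c$ on $(0,\infty)$, with its remaining mass at zero. Let $Q^c_t$ be the law of $(Z^c-t)_+$. This family is continuous, and it is degrading under the maps $z\mapsto(z-u)_+$.

Considering separately the points where $\varphi_c>0$ and those where $\varphi_c=0$, we find

$$|\log\mu^c(x)+M\varphi_c(x)|\le2\log M+x.$$

The atoms at zero have mass $1-O(1/M)$ and contribute $O(1/M)$ to each divergence. Hence, uniformly for $s,t\le\lambda$,

$$\begin{aligned}
D(Q^c_s\|Q^{c'}_t)&=\int_0^\infty M\mu^c(s+x)\big[\varphi_{c'}(t+x)-\varphi_c(s+x)\big]dx+O\Big(\frac{\log M}M\Big)\\
&=\mathbf 1_{(c,c')=(a,b)}\int_0^\infty f(s+x)\varphi(t+x)\,dx+O\Big(\frac{\log M}M\Big).
\end{aligned}\tag{12}$$

**Step 2: sums of elementary surfaces are dense.** Fix $a,b$, and extend $\theta_{ab}$ to $[0,\infty)^2$ as follows. On a line of slope one that meets $[0,\lambda]^2$, keep the function constant after the line leaves the square. On the other lines, use $\theta_{ab}(0,\lambda)$ if $t-s>\lambda$, and $\theta_{ab}(\lambda,0)$ if $s-t>\lambda$.

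Multiply this extension by $\min\{1,(\lambda+1-\max(s,t))_+\}$, subtract $\varepsilon$, and take the positive part. The result $\vartheta$ is continuous, compactly supported and nonincreasing along lines of slope one. It is within $\varepsilon$ of $\theta_{ab}$ on the square. If $a=b$, it vanishes on a strip around the diagonal.

For $u>0$, put $\psi(s,t)=[\vartheta(s,t)-\vartheta(s+u,t+u)]/u\ge0$. Then

$$\int_0^\infty\psi(s+x,t+x)\,dx=\frac1u\int_0^u\vartheta(s+x,t+x)\,dx,$$

which is uniformly close to $\vartheta(s,t)$ for small $u$. Fix such a $u$.

Bilinear interpolation on a fine grid approximates $\psi$ uniformly, with supports in a fixed compact set. The interpolant is a finite sum $\sum_if_i(s)\varphi_i(t)$, where $f_i$ and $\varphi_i$ are nonnegative multiples of hat functions. If $a=b$, then $\psi$ vanishes on a strip around the diagonal, so $f_i\varphi_i\equiv0$ once the grid is fine enough. Thus $\theta_{ab}$ is a uniform limit of finite sums of the integrals in (12).

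Finite products of continuous degrading families are continuous and degrading, and their divergences add. Take the product over all terms and all pairs $(a,b)$. This gives, for any $\varepsilon>0$, a continuous degrading family with

$$|D(Q^a_s\|Q^b_t)-\theta_{ab}(s,t)|\le\varepsilon\qquad(a,b\in A,\ s,t\le\lambda). \tag{13}$$

**Step 3: simulation.** Apply Proposition 1 to this family with accuracies tending to zero. Call the resulting densities $F^{a,(i)}$ and the decoding kernels $\Gamma_i$. For large $i$, all divergences are at most $\theta_{ab}(s,t)+2\varepsilon$.

Suppose that, for infinitely many $i$, some divergence is below $\theta_{ab}(s_i,t_i)-2\varepsilon$. Pass to a subsequence on which $a,b$ are fixed and $(s_i,t_i)\to(s,t)$. Then $F^{a,(i)}_{s_i}\Gamma_i\to Q^a_s$ and $F^{b,(i)}_{t_i}\Gamma_i\to Q^b_t$ in total variation. Lower semicontinuity, data processing and continuity of $\theta$ give

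$$D(Q^a_s\|Q^b_t)\le\theta_{ab}(s,t)-2\varepsilon.$$

This contradicts (13). Since $\varepsilon$ was arbitrary, $(*)$ follows. ∎

### B.4 PROOF OF THEOREM 3

*Proof.* Necessity is data processing. For sufficiency, note that the characteristic functions have the forms

$$e^{-v\omega^2/2},\qquad\frac{\sin c\omega}{c\omega},\qquad\frac1{1+c^2\omega^2}.$$

Suppose that $i\ne j$ and that, identically in $\omega$,

$$\hat\nu_i\hat\nu_{j'}=\hat\nu_j\hat\nu_{i'}. \tag{14}$$

Comparing complex poles shows that both sides have the same Laplace factors. Comparing the smallest positive zeros, cancelling and repeating shows that they have the same uniform factors. If a non-Gaussian factor occurs, cancelling it shows that the two remaining factors are equal too. Since the laws are distinct and $i\ne j$, this forces $(i',j')=(i,j)$. Thus (14) holds only if the pairs coincide or all four laws are Gaussian.

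Nonzero analytic functions have isolated zeros. We can therefore choose a small $\omega>0$ at which the numbers $\hat\nu_i(\omega)$ are positive and distinct, and at which each equation (14) holds only if it holds identically. Put $t_i=-\log\hat\nu_i(\omega)\ge0$.

For each nonzero difference $e$, consider the pairs $(i,j)$ with $t_j-t_i=e$. Either there is just one such pair, or all of them are Gaussian with a common variance gap. In the second case $t_i=v_i\omega^2/2$, so $\Theta_{ij}$ is nonincreasing in $t_i$ by hypothesis. In both cases, there is a continuous nonincreasing function $\phi_e\ge0$ with $\phi_e(t_i)=\Theta_{ij}$ for all these pairs.

Let $\chi$ be a hat function with $\chi(0)=1$, whose radius is smaller than every gap between distinct differences $t_j-t_i$, including zero. Then

$$\theta(s,t)=\sum_{e\ne0}\phi_e(s)\,\chi(t-s-e)$$

satisfies (3), and $\theta(t_i,t_j)=\Theta_{ij}$ for all $i,j$.

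Apply $(*)$ with $\gamma=1$ and $\lambda=1+\max_it_i$. Since $F_{t_i}=T_{\hat\nu_i(\omega)}F$, Lemma 1 with $\mathcal V=\{\nu_1,\dots,\nu_m\}$ completes the proof. ∎

### B.5 PROOF OF COROLLARY 1

*Proof.* By Theorem 2, it suffices to construct suitable continuous surfaces satisfying (3).

**Part 1.** Extend $h$ to a continuous nonnegative function on $\mathbb R$, and take $\theta(s,t)=h(s-t+t_0)$.

**Parts 2 and 3.** For $0<u<\rho\le\lambda/8$, put $\chi(t)=\min\{1,(2-t/\rho)_+\}$ and

$$\theta(s,t)=c\,(1-s/u)_+\,h_1(t-s)+h(0)\,\chi(t)\,\psi(s-t).$$

Here $c>0$, the function $h_1\ge0$ is continuous and vanishes on $[-\lambda,0]$, and $\psi\ge0$ is continuous and supported in $[\lambda/4,\lambda/2]$. Every such $\theta$ satisfies (3).

For Part 2, take $c=2\lambda/u$, $\int\psi=\lambda$, and $h_1=(1-\chi)h$ on $[0,\lambda]$. As $u\to0$, the average over $s$ converges uniformly to $(1-\chi)h+h(0)\chi$.

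For Part 3, take $c=1$, $\max\psi=1$, and $h_1(t)=\min\{1,t/\rho\}h(t)$ on $[0,\lambda]$. The two terms of $\theta$ are never positive together. As $u\to0$, the maximum over $s$ converges uniformly to $\max\{h_1,h(0)\chi\}$.

Both limits converge uniformly to $h$ as $\rho\to0$. ∎

## C LIMITATIONS

Our sources are synthetic and unbounded, and their dimension grows with the required accuracy. The results concern input divergences and make no claim about the image quality of trained networks. They are consistent with the Gaussian-source theorems of Shi et al.

The surfaces in (12) are produced by rare events, to which KL divergence is sensitive. Total variation obeys further constraints, such as the triangle inequality, and for it the applicable characterization is Theorem 1.

The polynomial dimension bound is proved only under the hypotheses of Part 2 of Theorem 1. We do not determine the optimal exponent of $J$, which lies between two and three.
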